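\documentclass[nopreprintline]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{float}
\usepackage[shortlabels]{enumitem}

\floatstyle{ruled}
\newfloat{algo}{htbp}{algo}
\floatname{algo}{Construction}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\pow}{\mathsf{Pow}}
\newcommand{\conv}{\mathsf{Conv}}
\newcommand{\solv}{\mathsf{Solv}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\past}{{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Synergistic Computability:\\ Wait-Free Tasks with Consensus Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

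\begin{abstract}
The logic of synergistic knowledge describes the internal structure of a set of agents by an agent pattern, which may record who shares consensus objects with whom. We characterise, for every pattern, the finite tasks that have a deterministic wait-free solution from registers and these objects. A task is solvable if and only if it has a semi-simplicial model in which the link of every face is $(k-2)$-connected, where $k$ is the number of groups needed to cover the participants outside that face. Tasks need not be colourless. It follows that each of $n$ agents needs at most $n(n+1)/2$ consensus operations to solve any solvable task. We also classify the complexity of deciding solvability of an explicitly given task. For fixed agents and a fixed pattern, the problem is trivial, NP-complete, PSPACE-complete, or undecidable, and a simple condition on the pattern tells which. For $n$ agents with $m$-process consensus, it is NP-complete when $m<n\leq 2m$.
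\end{abstract}
\maketitle

\section{Introduction}
Two theorems organise much of what is known about wait-free computation. The consensus hierarchy of Herlihy~\cite{Her91} ranks shared objects by the number of processes that can reach agreement with them. The asynchronous computability theorem of Herlihy and Shavit~\cite{HS99} describes topologically which tasks can be solved with registers, at the bottom of that hierarchy. One would like a description of the same kind for consensus objects at every level.

Cachin, Lehnherr, and Studer~\cite{CLS24} introduced a language suited to this question. Their logic of synergistic knowledge has a modality for each \emph{agent pattern}, that is, for each family of sets of agents. It is interpreted on semi-simplicial sets, in which different faces may have the same vertices. In their first example, a set belongs to the pattern when its members have objects strong enough to solve consensus among themselves. Thus $\{abc\}$, $\{ab,ac,bc\}$, and $\{ab,ac\}$ describe three different systems. The example models one critical state of one protocol, and the wider meaning of synergy for distributed tasks is left as future work.

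In this paper, we determine what each pattern can compute. Let $\rho(B)$ be the least number of groups of a pattern $G$ that cover a set $B$ of agents, where a single agent always counts as a group. We call a complex \emph{$G$-connected} if the link of every face is $(\rho(B)-2)$-connected, where $B$ is the set of agents missing from that face. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{quote}
A finite task has a deterministic wait-free solution from registers and the consensus objects of $G$ if and only if it has a $G$-connected model.
\end{quote}
A model assigns a finite complex, labelled with legal outputs, to each input. The condition mentions neither executions nor rounds. For $m$-process consensus, it asks that a link with $k$ agents be $(\lceil k/m\rceil-2)$-connected. The proof also gives a normal form: if a task is solvable at all, then $n(n+1)/2$ consensus operations per agent suffice, however large the task is.

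Our second result, Theorem~\ref{thm:class}, gives the complexity of deciding solvability for every fixed set $\Ag$ of agents and every fixed pattern. It is summarised in Table~\ref{tab:class}. The PSPACE-complete case does not occur when all sets of $m$ agents are treated alike. It appears only when access to objects follows a non-uniform pattern. Semi-simplicial sets enter the upper bounds as well: we obtain a model of bounded size as a quotient, and nothing forces the faces of that quotient to be determined by their vertices.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Condition on the pattern & Solvability & Example\\
\hline
$\rho(\Ag)=1$ & always holds & $\{abcd\}$\\
$\rho(\Ag)=2$, no partition into two non-groups & NP-complete & all pairs of $a,b,c,d$\\
$\rho(\Ag)=2$, some partition into two non-groups & PSPACE-complete & $\{ab,cd\}$\\
$\rho(\Ag)\geq 3$ & undecidable & $\{ab,c,d\}$\\
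\hline
\end{tabular}
\caption{Deciding wait-free solvability of an explicitly given task.}\label{tab:class}
\end{table}

Several characterisations of general tasks are known. For registers, Attiya and Paz~\cite{AP26} recently replaced the subdivisions of~\cite{HS99} by finite-to-one piecewise-linear maps, after work on three processes by Attiya et al.~\cite{AFPR25}. Gafni et al.~\cite{GHKR16} capture $k$-set agreement among all processes by iterating a fixed complex, and they point out such a complex for test-and-set. Kuznetsov, Rieutord, and He~\cite{KRH18} extend this approach to fair adversaries. There, a subset of the participants has no agreement advantage beyond being small, whereas a consensus object gives its group exactly such an advantage. Imbs, Rajsbaum, and Valle~\cite{IRV15} simulate $m$-process consensus in an iterated model. Attiya, Casta\~neda, and Nowak~\cite{ACN23} treat general models through continuous maps on spaces built from their executions. To our knowledge, no necessary and sufficient connectivity condition for general tasks was known for $m$-process consensus with arbitrary $m$.

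Our proofs build on earlier techniques. Herlihy and Rajsbaum~\cite{HR94} used the topology of protocol complexes to bound the set agreement power of objects stronger than registers. Our necessity proof is a critical-state argument in that tradition, but it has to control every link. Our protocol follows the outline of the convergence algorithm of Borowsky and Gafni~\cite{BG97}, worked out by Saraph, Herlihy, and Gafni~\cite{SHG18}, which uses link-connectivity as a sufficient condition for registers. Its inner loop is adapted from the adaptive set agreement algorithm of Delporte-Gallet et al.~\cite{DFGK16}.

Concerning decidability, Biran, Moran, and Zaks~\cite{BMZ90,BMZ90b} characterised solvability with one crash and proved it NP-hard. Gafni and Koutsoupias~\cite{GK99} proved undecidability for three processes with registers. Herlihy and Rajsbaum~\cite{HR97} used colourless tasks, in which agents may adopt each other's values, to locate the boundary of decidability in several models, including models with consensus objects. Our undecidability proof uses their loop agreement tasks, and we do not claim the position of that boundary for uniform patterns as new. We add the treatment of all tasks and all patterns, and the exact complexity on the decidable side.

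Section~\ref{sec:structures} defines $G$-connected complexes. Section~\ref{sec:tasks} introduces tasks and states the two theorems, and Section~\ref{sec:examples} gives examples. The characterisation is proved in Section~\ref{sec:proof} and the classification in Section~\ref{sec:complexity}. Sections~\ref{sec:conclusion} and~\ref{sec:future} contain a summary and open questions.

\section{Simplicial structures}\label{sec:structures}
Let $\Ag$ be a set of $n\geq1$ agents and fix an agent pattern $G\subseteq\pow(\Ag)\setminus\{\emptyset\}$. In examples we write $ab$ for $\{a,b\}$.

\begin{definition}[Cover number]
A set $B\subseteq\Ag$ is a \emph{group} if $|B|\leq1$ or $B\subseteq A$ for some $A\in G$. The \emph{cover number} $\rho(B)$ is the least number of groups whose union is $B$. In particular, $\rho(\emptyset)=0$.
\end{definition}

Subsets of groups are groups. Hence $\rho$ is monotone, and $B$ can be partitioned into $\rho(B)$ groups. Removing one agent lowers $\rho$ by at most one.

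\begin{definition}[Complex]
A \emph{complex over $B\subseteq\Ag$} is a finite set $X$ of \emph{faces}. Each face $f$ has a set of agents $\ag(f)\subseteq B$ and, for each $F\subseteq\ag(f)$, a restriction $f|F\in X$. We require:
\begin{enumerate}[label=$\mathsf{X}$\arabic*:,leftmargin=*]
\item $\ag(f|F)=F$, $f|\ag(f)=f$, and $(f|F)|F'=f|F'$ for $F'\subseteq F$;
\item exactly one face has no agents;
\item every face is a restriction of a \emph{world}, i.e., of a face $w$ with $\ag(w)=B$.
\end{enumerate}
We write $f\leq g$ if $f$ is a restriction of $g$. The \emph{link} of $f$ is the poset $X_{>f}=\{g\in X\mid g>f\}$.
\end{definition}

A \emph{vertex} is a face with one agent. Distinct faces with the same vertices are \emph{parallel}. A complex without parallel faces is a pure chromatic simplicial complex. In the notation of~\cite{CLS24}, a face is a pair $(A,i)$, and a world is identified with the set of its restrictions. The indistinguishability relation of that paper becomes $w\sim_{\{F\}}w'$ iff $w|F=w'|F$.

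A space is \emph{$k$-connected} if it is non-empty and every map into it from a sphere of dimension at most $k$ extends to the ball. Thus $(-1)$-connected means non-empty. For $k\leq-2$, we regard every space as $k$-connected. A poset is $k$-connected if its order complex, whose simplices are the chains, is $k$-connected. Without parallel faces, the order complex of $X_{>f}$ is the barycentric subdivision of the usual link.

\begin{definition}[$G$-connected]
A complex $X$ over $B$ is \emph{$G$-connected} if, for every face $f$, including the empty one,
\[
X_{>f}\text{ is }\bigl(\rho(B\setminus\ag(f))-2\bigr)\text{-connected}.
\]
\end{definition}

By $\mathsf{X}3$, the condition holds automatically when $B\setminus\ag(f)$ is a group.

\begin{lemma}[One group at a time]\label{lem:gallery}
Let $X$ be a $G$-connected complex over $B$, and let $w,w'$ be worlds with $w|F=w'|F$. There are worlds $w=w_0,\dots,w_\ell=w'$ and sets $F\subseteq F_i\subseteq B$ such that $B\setminus F_i$ is a group and $w_{i-1}|F_i=w_i|F_i$ for $1\leq i\leq\ell$.
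\end{lemma}
\begin{proof}
We use downward induction on $|F|$. If $B\setminus F$ is a group, one step suffices. Otherwise, the link of $w|F$ is connected. It therefore contains a sequence from $w$ to $w'$ in which consecutive faces are comparable. Replace each face by a world above it. Consecutive worlds now share a face strictly above $w|F$, and the induction hypothesis applies to them.
\end{proof}

\begin{remark}
Lemma~\ref{lem:gallery} says that the synergistic knowledge of $F$ coincides with common knowledge among those supersets of $F$ whose complement in $B$ is a group.
\end{remark}

We will use the following standard form of the nerve lemma.

\begin{lemma}[Gluing]\label{lem:nerve}
Let a simplicial complex be the union of subcomplexes $Y_1,\dots,Y_m$ with $m\geq1$. If every intersection of $j\geq1$ of them is $(k-j+1)$-connected, then the union is $k$-connected.
\end{lemma}
\begin{proof}
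The cases $m=1$ and $k\leq-1$ are trivial, and the case $m=2$ is~\cite[Lemma~10.3]{Bjo95}. In general, induction on $m$ shows that $\bigcup_{i<m}Y_i$ is $k$-connected and that $\bigcup_{i<m}(Y_i\cap Y_m)$ is $(k-1)$-connected. Now apply the case $m=2$.
\end{proof}

\section{Tasks and models}\label{sec:tasks}
An \emph{assignment} is a partial function from agents to values. We regard assignments as sets of pairs, so that $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$.

\begin{definition}[Task]
A \emph{task} is a pair $(\CI,\Delta)$ such that
\begin{enumerate}
\item $\CI$ consists of all restrictions of a finite non-empty set of total assignments;
\item for $\sigma\in\CI$, the set $\Delta(\sigma)$ of \emph{legal outputs} is a finite non-empty set of assignments with domain $\dom\sigma$;
\item if $\sigma\subseteq\tau\in\CI$, then each element of $\Delta(\sigma)$ extends to an element of $\Delta(\tau)$.
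\end{enumerate}
\end{definition}

This is the usual notion of a chromatic task with a monotone carrier map~\cite{HKR13}.

\begin{definition}[$G$-protocol]
In a \emph{$G$-protocol}, deterministic asynchronous agents communicate through atomic single-writer registers, which everybody can read, and atomic consensus objects. Each consensus object belongs to a fixed group, and only members of that group access it. An access proposes a value and returns the first value proposed to the object. The protocol must be \emph{wait-free}: an agent that keeps taking steps eventually decides an output and halts.

An agent \emph{participates} if it takes a step, and it takes at least one step before deciding. The protocol \emph{solves} $(\CI,\Delta)$ if, whenever the participants have inputs $\sigma\in\CI$ and have all decided, their outputs form an element of $\Delta(\sigma)$.
\end{definition}

Crashes are covered by this definition, since wait-freedom lets us extend a finite execution until all its participants have decided. Registers implement atomic snapshots~\cite{AADGMS93}, which we use freely in algorithms. For the pattern $G_m$ of all non-empty sets of at most $m$ agents, we obtain the usual model with $m$-process consensus, and $\rho(B)=\lceil|B|/m\rceil$.

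\begin{definition}[Model]
A \emph{model} of $(\CI,\Delta)$ consists of
\begin{enumerate}[label=$\mathsf{M}$\arabic*:,leftmargin=*]
\item a complex $X_\sigma$ over $\dom\sigma$ for each $\sigma\in\CI$;
\item for $\sigma\subseteq\tau$, a map $f\mapsto f^\tau$ from $X_\sigma$ to $X_\tau$ that preserves agents and restrictions, such that $f^\sigma=f$ and $(f^\tau)^\upsilon=f^\upsilon$ for $\tau\subseteq\upsilon$;
\item for each face $f$, an assignment $\out(f)$ with domain $\ag(f)$, such that $\out(f|F)\subseteq\out(f)=\out(f^\tau)$, and $\out(w)\in\Delta(\sigma)$ for all worlds $w$ of $X_\sigma$.
\end{enumerate}
The model is \emph{$G$-connected} if every $X_\sigma$ is. It is \emph{strict} if the $X_\sigma$ are subcomplexes of one chromatic simplicial complex, the maps are inclusions, and $X_\sigma\cap X_\tau=X_{\sigma\cap\tau}$.
\end{definition}

The maps in $\mathsf{M}2$ describe what happens when more agents join. They need not be injective. We can now state our results.

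\begin{theorem}[Characterisation]\label{thm:main}
For every pattern $G$ on $n$ agents and every task, the following are equivalent.
\begin{enumerate}
\item Some $G$-protocol solves the task.
\item The task has a strict $G$-connected model.
\item The task has a $G$-connected model.
\item The task is solved by a $G$-protocol in which each agent performs at most $n(n+1)/2$ consensus operations in any execution.
\end{enumerate}
\end{theorem}

The last item bounds neither the number of register operations nor the number of consensus objects from which the agents choose.

For fixed $\Ag$ and $G$, let $\solv(G)$ be the problem of deciding whether a task is solved by some $G$-protocol. The task is given by listing $\CI$ and all sets $\Delta(\sigma)$. We call $G$ \emph{split} if $\Ag$ can be partitioned into two sets neither of which is a group.

\begin{theorem}[Classification]\label{thm:class}
Fix $\Ag$ and $G$.
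\begin{enumerate}
\item If $\rho(\Ag)=1$, then every task is solvable.
\item If $\rho(\Ag)=2$ and $G$ is not split, then $\solv(G)$ is NP-complete.
\item If $\rho(\Ag)=2$ and $G$ is split, then $\solv(G)$ is PSPACE-complete.
\item If $\rho(\Ag)\geq3$, then $\solv(G)$ is undecidable.
\end{enumerate}
\end{theorem}

The first item is the well-known universality of consensus~\cite{Her91}.

\begin{corollary}\label{cor:uniform}
For fixed $n$ and $m$, the problem $\solv(G_m)$ is NP-complete if $m<n\leq2m$, and undecidable if $n>2m$. In particular, solvability with registers and test-and-set is NP-complete for three and for four agents.
\end{corollary}
\begin{proof}
Two disjoint non-groups of $G_m$ contain at least $2m+2$ agents, so $G_m$ is not split when $n\leq 2m$. In the presence of registers, test-and-set and two-process consensus implement each other~\cite{AWW93}.
\end{proof}

\section{Examples}\label{sec:examples}
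The first two examples show which features of a complex call for consensus objects. The third obtains an algorithm from a connectivity theorem.

\begin{example}[Ordering]
Three agents have one possible input each. Every participant must output its set of predecessors in some common linear order of the participants. Let $X_\sigma$ consist of the restrictions of the legal outputs. For two participants, this complex consists of two disjoint edges. For three, it is a ring of six triangles in which neighbours share one vertex. The ring is connected, but the links of the shared vertices are not.

For $G=\{ab,ac,bc\}$, the only non-trivial requirement is that the ring be connected. So the task is solvable, as observed for test-and-set in~\cite{GHKR16}. For $G=\{ab,ac\}$, a $G$-connected model would have a connected complex over $bc$ that contains a solo vertex of $b$ and a solo vertex of $c$. Their outputs lie on different edges, so the task is unsolvable.
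\end{example}

\begin{example}[Parallel faces]
The dining cryptographers complex of~\cite{CLS24} has three vertices, two edges between any two of them, and a triangle for each of the eight choices of sides. The link of each vertex is connected. The complex is simply connected: start from one triangle and add the three triangles that differ from it in one side. This gives a disc containing every edge. Hence the complex is $G$-connected even for $G=\emptyset$. Parallel faces alone therefore do not call for consensus objects.
\end{example}

\begin{example}[Renaming]
For $B\neq\emptyset$, let $\iota(B)$ be the largest size of a subset of $B$ in which no two agents form a group. Consider the task in which the participants $B$ must choose distinct names from $1,\dots,|B|+\iota(B)-1$. Again let $X_\sigma$ consist of the restrictions of the legal outputs.

Suppose that a face misses a set $Q\subseteq B$ of $k\geq1$ agents. Its link is the chessboard complex with $k$ rows and $l=k+\iota(B)-1$ columns. By~\cite{BLVZ94}, this complex is $(\min\{k,l,\lfloor(k+l+1)/3\rfloor\}-2)$-connected. Choose a maximal family of disjoint two-element groups in $Q$. It leaves $i\leq\min\{k,\iota(B)\}$ agents uncovered, and so
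\[
\rho(Q)\leq\frac{k+i}{2}\leq\frac{2k+i}{3}\leq\frac{k+l+1}{3}.
\]
Since also $\rho(Q)\leq k\leq l$, the model is $G$-connected, and the task is solvable for every $G$. The patterns $G_1$ and $G_2$ give the familiar bounds of $2|B|-1$ names with registers and $|B|$ names with test-and-set.
\end{example}

\section{Proof of the characterisation}\label{sec:proof}
In Theorem~\ref{thm:main}, the implications from~2 to~3 and from~4 to~1 are immediate. Section~\ref{sub:necessity} proves that~1 implies~2, and Section~\ref{sub:sufficiency} proves that~3 implies~4.

\subsection{From protocols to models}\label{sub:necessity}
Fix a $G$-protocol that solves $(\CI,\Delta)$. A \emph{$\sigma$-execution} is a finite execution in which only agents of $\dom\sigma$ take steps, with inputs given by $\sigma$. By wait-freedom and K\"onig's lemma, there are finitely many of them.

\begin{definition}[Event]
The \emph{event} of a step is, recursively, the tuple consisting of the acting agent, its input, its previous event (if any), and the \emph{source} of the step (if any). The source of a read is the event of the last preceding write to the same register. The source of a proposal is the event of the first proposal to the same object. Writes, reads of an initial value, and first proposals have no source.
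\end{definition}

By induction, an event determines the operation, its response, and the resulting local state. We identify an execution with its sequence of events, which are pairwise distinct. An event is \emph{final} if its agent decides after it. A set of events is \emph{closed} if it contains the previous event and the source of each member. We write $\past g$ for the least closed superset of $g$. It depends only on $g$, and every execution containing $g$ contains $\past g$.

\begin{lemma}[Pruning]\label{lem:prune}
The subsequence of an execution formed by a closed set of its events is an execution.
\end{lemma}
\begin{proof}
Each agent keeps a prefix of its events. A remaining read keeps its source, if it has one, and no write is inserted before it. If any proposal to an object remains, then so does the first one. Hence every remaining step produces the same event as before.
\end{proof}

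Let $X_\sigma$ consist of all sets of final events that occur together in a $\sigma$-execution, and let $\out$ give their decisions.

\begin{lemma}\label{lem:strict}
The complexes $X_\sigma$ form a strict model of the task.
\end{lemma}
\begin{proof}
Wait-freedom gives $\mathsf{X}3$, and correctness of the protocol gives $\mathsf{M}3$. If $\sigma\subseteq\tau$, then every $\sigma$-execution is a $\tau$-execution, so $X_\sigma\subseteq X_\tau$. If $g\in X_\sigma\cap X_\tau$, then the agent and input of each event of $\past g$ form a pair in $\sigma\cap\tau$. Pruning to $\past g$ shows that $g\in X_{\sigma\cap\tau}$.
\end{proof}

Now fix $\sigma$ and $f\in X_\sigma$, and put $Q=\dom\sigma\setminus\ag(f)$. For the rest of this subsection, all executions are $\sigma$-executions. Let $Z$ be a finite set of agents and consensus objects. An event \emph{avoids} $Z$ if it is neither performed by an agent in $Z$ nor applied to an object in $Z$. A set or sequence avoids $Z$ if all its events do.

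\begin{definition}[Reachable link]
For an execution $\alpha$, let $Y(\alpha,Z)$ consist of all sets $g$ of final events of agents in $Q$ such that some execution $\alpha\beta$, with $\beta$ avoiding $Z$, contains $f\cup g$. The pair $(\alpha,Z)$ is \emph{viable} if $\emptyset\in Y(\alpha,Z)$.
\end{definition}

For the empty execution and $Z=\emptyset$, this is the usual link of $f$. We will cover $Y(\alpha,Z)$ according to the next step. The sets $Z$ allow us to describe the intersections in this cover exactly.

\begin{lemma}[Intersections]\label{lem:intersect}
Let $J$ be a non-empty set of events avoiding $Z$ such that $\alpha e$ is an execution for each $e\in J$. There are a set $Z_J$ disjoint from $Z$ and a set $J'\subseteq J$, not both empty, such that $|Z_J|\leq|J|-1$, the sequence $\alpha J'$ is an execution for any ordering of $J'$, and
\begin{equation}\label{eq:intersect}
\bigcap_{e\in J}Y(\alpha e,Z)=Y(\alpha J',Z\cup Z_J).
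\end{equation}
\end{lemma}
\begin{proof}
By determinism, the events in $J$ belong to distinct agents. Call an object \emph{fresh} if it is not accessed in $\alpha$. A read in $J$ is \emph{contested} if $J$ contains a write to the same register. A fresh consensus object is \emph{contested} if at least two events of $J$ access it. Let $Z_J$ consist of the agents of the contested reads and of the contested objects. Let $J'$ consist of the events of $J$ that avoid $Z_J$.

The set $Z_J$ is disjoint from $Z$, and $J'=J$ if $Z_J$ is empty. Different elements of $Z_J$ account for different events of $J$. A contested object accounts for at least two events, and a contested read requires a write, for which no element of $Z_J$ accounts. Hence $|Z_J|\leq|J|-1$. Since registers have a single writer, the events of $J'$ commute after $\alpha$.

For the inclusion from right to left, let $\alpha J'\beta$ witness that $g$ belongs to the right-hand side, and let $e\in J$. If $e\in J'$, order $J'$ so that $e$ comes first. Otherwise, the agent of $e$ takes no step in $J'\beta$, and $e$ is a read or accesses an object that $J'\beta$ does not access. So $\alpha eJ'\beta$ is an execution. In both cases, $g\in Y(\alpha e,Z)$.

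For the other inclusion, let $g$ belong to the left-hand side. Let $D$ be the set of events of $\past(f\cup g)$ that are not in $\alpha$. For each $e\in J$, some execution starting with $\alpha e$ contains $D$. Looking at this execution, we find that for $d\in D$ we have $e\in\past\{d\}$ in each of the following cases:
\begin{enumerate}[(i)]
\item $d$ and $e$ belong to the same agent;
\item $d$ and $e$ access the same fresh consensus object;
\item $d$ reads the register that $e$ writes.
\end{enumerate}
In case~(iii), the source of $d$ is $e$ or a later write by the same agent. Note also that $e'\notin\past\{e\}$ for distinct $e,e'\in J$, because $\alpha e$ is an execution without $e'$.

We claim that $D$ avoids $Z_J$. A contested read $e$ is not in $D$, since otherwise~(iii) would put a write from $J$ into $\past\{e\}$. By~(i), its agent has no event in $D$. Next, let distinct $e,e'\in J$ access a fresh object. If an event of $D$ accessed it, then~(ii) would give first $e\in D$ and then $e'\in\past\{e\}$. This proves the claim. The set $D$ also avoids $Z$, and Lemma~\ref{lem:prune} gives an execution $\alpha\beta$ in which $\beta$ enumerates $D$.

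Delete the events of $J'$ from $\beta$ to obtain $\beta'$. We check that $\alpha J'\beta'$ is an execution. By~(i) and~(ii), moving the events of $J'\cap D$ to the front changes neither the order of any agent's events nor the first proposal to any object. In particular, it preserves the order of writes to each register. Now let $d$ be in $\beta'$. An event that precedes $d$ in the new sequence, but not in $\alpha\beta$, is some $e\in J'$ outside $\past\{d\}$. None of (i)--(iii) applies to it, so it affects neither the previous event nor the source of $d$. Thus $\alpha J'\beta'$ is an execution, and it witnesses $g\in Y(\alpha J',Z\cup Z_J)$.
\end{proof}

\begin{lemma}\label{lem:connectivity}
If $(\alpha,Z)$ is viable, then $Y(\alpha,Z)$ is $(\rho(Q)-|Z|-2)$-connected.
\end{lemma}
\begin{proof}
Put $k=\rho(Q)-|Z|-2$. If $|Z|\geq\rho(Q)$, there is nothing to show. For the remaining pairs, $|\alpha|+|Z|$ is bounded, and we use downward induction on it. Let $E$ be the set of events $e$ avoiding $Z$ such that $\alpha e$ is an execution and $(\alpha e,Z)$ is viable.

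Suppose that $E=\emptyset$. Then $\alpha$ contains $f$, since otherwise the first event of a continuation witnessing viability would be in $E$. Consequently, every possible next event avoiding $Z$ would be in $E$, so there is none. Hence $Y(\alpha,Z)$ is the full simplex on the final events of $Q$ in $\alpha$. Every undecided agent of $Q$ belongs to $Z$ or is about to access an object in $Z$. These agents are covered by $|Z|<\rho(Q)$ groups. So some agent of $Q$ has decided, and the simplex is non-empty and contractible.

Suppose that $E\neq\emptyset$. Then
\[
Y(\alpha,Z)=\bigcup_{e\in E}Y(\alpha e,Z).
\]
Indeed, a non-empty witness $\beta$ for $g$ starts with an event of $E$. If the witness is empty, then $g$ belongs to every term. For non-empty $J\subseteq E$, the intersection in~\eqref{eq:intersect} contains $\emptyset$, so $(\alpha J',Z\cup Z_J)$ is viable. By induction, the intersection is $(k-|Z_J|)$-connected, and hence $(k-|J|+1)$-connected. Lemma~\ref{lem:nerve} completes the proof.
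\end{proof}

For the empty execution and $Z=\emptyset$, Lemma~\ref{lem:connectivity} says that the link of $f$ is $(\rho(Q)-2)$-connected. Together with Lemma~\ref{lem:strict}, this gives the first half of Theorem~\ref{thm:main}.

\begin{corollary}
A task solved by a $G$-protocol has a strict $G$-connected model.
\end{corollary}

\subsection{From models to protocols}\label{sub:sufficiency}
We use one direction of the computability theorem for colourless tasks.

\begin{lemma}[{\cite[Theorem~4.3.1]{HKR13}}]\label{lem:colourless}
Let $K,K'$ be finite simplicial complexes, and let $\Gamma$ assign subcomplexes of $K'$ to the simplices of $K$, monotonically. Suppose that a continuous map $|K|\to|K'|$ sends each simplex $U$ into $|\Gamma(U)|$. Then any fixed number of agents have a wait-free register protocol with the following property: if the inputs of the participants form a simplex $U$ of $K$, then the returned values form a simplex of $\Gamma(U)$.
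\end{lemma}

\begin{lemma}[Convergence]\label{lem:conv}
Let $\emptyset\neq S\subseteq\Ag$, and let $L$ be a finite $(\rho(S)-2)$-connected poset. There is a $G$-protocol $\conv(S,L)$ for the agents of $S$, with inputs and outputs in $L$ and one consensus operation per agent, such that at any time
\begin{enumerate}[label=$\mathsf{C}$\arabic*:,leftmargin=*]
\item the values returned so far form a chain;
\item if the inputs so far form a chain, then each returned value is one of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $S$ into $k=\rho(S)$ groups. Each agent first replaces its input by the response of a consensus object of its group. At most $k$ values remain.

Let $K$ consist of all subsets of $L$ with at most $k$ elements, and let $K'$ be the order complex of $L$. Let $\Gamma(U)$ be the full simplex on $U$ if $U$ is a chain, and $K'$ otherwise. Define a map $|K|\to|K'|$ as the identity on chains, and extend it to the other simplices in order of dimension. This is possible because their boundaries are spheres of dimension at most $k-2$. The agents run the protocol of Lemma~\ref{lem:colourless} on the remaining values. Applied to each prefix of an execution, that lemma gives $\mathsf{C}1$ and $\mathsf{C}2$.
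\end{proof}

Fix a $G$-connected model. Construction~\ref{alg:main} proceeds in rounds. Round $r$ uses a snapshot object $M_r$. An agent \emph{posts} an item by appending it to its own segment of $M_r$, so that nothing is erased.

Each agent $q$ enters a round with a \emph{core} $(\sigma_q,c_q)$, where $c_q\in X_{\sigma_q}$. The face $c_q$ includes all decisions that may have been made in earlier rounds. For a non-empty set $S$ of agents with cores in the same round, we define
\begin{gather*}
\sigma_S=\bigcup_{q\in S}\sigma_q,\qquad F_S=\bigcap_{q\in S}\ag(c_q),\\
c_S=(c_q|F_S)^{\sigma_S}\ \text{ for any }q\in S,\qquad L_S=(X_{\sigma_S})_{>c_S}.
\end{gather*}
We show below that $c_S$ does not depend on $q$. The agents converge in the link $L_S$, and start again if another core appears. There is a separate copy of $\conv(S,L_S)$ for each round and each possible family of cores.

\begin{algo}[ht]
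\small
\begin{enumerate}[label=\arabic*:,nosep,leftmargin=2.2em]
\item $\sigma_p\gets\{p\mapsto v\}$; $c_p\gets$ the empty face of $X_{\sigma_p}$
\item \textbf{for} $r=1,2,\dots$ \textbf{do}
\item \quad post the core $(\sigma_p,c_p)$ in $M_r$
\item \quad\textbf{repeat}
\item \qquad scan $M_r$; $S\gets$ the set of agents whose cores are visible
\item \qquad\textbf{if} no record is visible \textbf{then} $u\gets$ a fixed element of $L_S$
\item \qquad\textbf{else} take a visible record $(S',u')$ with largest $S'$; $u\gets(u')^{\sigma_S}$
\item \qquad $u\gets$ the output of this round's $\conv(S,L_S)$ on input $u$
\item \qquad post the \emph{record} $(S,u)$; scan $M_r$
\item \quad\textbf{until} no core of an agent outside $S$ is visible
\item \quad post the \emph{result} $(S,u)$; scan $M_r$
\item \quad take visible results $(S^-,u^-)$, $(S^+,u^+)$ with $\ag(u^-)$ smallest, $\ag(u^+)$ largest
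\item \quad\textbf{if} $p\in\ag(u^-)$ \textbf{then} decide $\out(u^-)(p)$ and halt
\item \quad $\sigma_p\gets\sigma_S\cup\sigma_{S^+}$; $c_p\gets\bigl(u^+|(\ag(u^+)\setminus\{p\})\bigr)^{\sigma_p}$
\end{enumerate}
\caption{Code of agent $p$ with input $v$}\label{alg:main}
\end{algo}

Fix a finite execution, and let $\upsilon\in\CI$ be the inputs of its participants.

\begin{definition}[Coherent round]
Round $r$ is \emph{coherent} if there are $\tau_r\subseteq\upsilon$, a face $t_r\in X_{\tau_r}$, and a set $D_r\subseteq\ag(t_r)$ with $|D_r|\geq r-1$ such that
\begin{enumerate}[label=$\mathsf{R}$\arabic*:,leftmargin=*]
\item each core $(\sigma_q,c_q)$ of round $r$ satisfies $\tau_r\subseteq\sigma_q\subseteq\upsilon$ and $c_q\leq t_r^{\sigma_q}$;
\item each such core satisfies $D_r\subseteq\ag(c_q)$ and $q\in\dom\sigma_q\setminus\ag(c_q)$;
\item each agent $p$ that decides in a round before $r$ is in $D_r$ and decides $\out(t_r)(p)$.
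\end{enumerate}
\end{definition}

Round~1 is coherent, with $\tau_1$, $t_1$, and $D_1$ empty. In a coherent round, the construction is well defined. By $\mathsf{R}1$, we have $c_S=(t_r|F_S)^{\sigma_S}$, whichever $q$ is chosen. By $\mathsf{R}2$, we have $S\subseteq\dom\sigma_S\setminus F_S$, so $L_S$ is $(\rho(S)-2)$-connected and, in particular, non-empty. The sets $S$ obtained from scans are linearly ordered by inclusion. A record $(S',u')$ visible in Line~5 has $S'\subseteq S$, and $u'>c_{S'}$ implies $(u')^{\sigma_S}>c_S$. So the input in Line~8 lies in $L_S$. Finally, $S$ grows strictly between iterations, so an agent calls each copy of $\conv$ at most once.

\begin{lemma}\label{lem:chain}
Suppose that round $r$ is coherent and that a result is posted in it. There are a set $S_0$ and a chain $C$ in $L_{S_0}$ such that every result $(S,u)$ of the round satisfies $S_0\subseteq S$ and $u=c^{\sigma_S}$ for some $c\in C$.
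\end{lemma}
\begin{proof}
Let $S_0$ be the least set with which an agent leaves the loop. Let $C$ be the set of values returned by $\conv(S_0,L_{S_0})$ in this round. It is a chain by $\mathsf{C}1$. An agent that leaves with $S_0$ posts its record before any core outside $S_0$ is posted. Hence every scan that yields $S\supsetneq S_0$ sees a record with first component $S_0$.

We show, by induction on the time of posting, that each record $(S,u)$ with $S\supseteq S_0$ has $u\in C^{\sigma_S}$, where $C^{\sigma_S}=\{c^{\sigma_S}\mid c\in C\}$. For $S=S_0$, this is the definition of $C$. For $S\supsetneq S_0$, every input given to $\conv(S,L_S)$ so far comes from an earlier record $(S',u')$ with $S_0\subseteq S'\subseteq S$. By induction and $\mathsf{M}2$, these inputs lie in the chain $C^{\sigma_S}$. By $\mathsf{C}2$, so does $u$. Every result is one of these records.
\end{proof}

\begin{lemma}\label{lem:round}
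If round $r$ is coherent and a result is posted in it, then round $r+1$ is coherent.
\end{lemma}
\begin{proof}
Take $S_0$ and $C$ from Lemma~\ref{lem:chain}. Put $\tau_{r+1}=\sigma_{S_0}$ and $t_{r+1}=\max C$. Let $D_{r+1}$ consist of $\ag(\min C)$ and the agents that decide in round $r$. Every result $(S,u)$ satisfies
\[
(\min C)^{\sigma_S}\leq u\leq t_{r+1}^{\sigma_S},
\]
and the sets $\ag(u)$ of the results are nested. This gives $D_{r+1}\subseteq\ag(t_{r+1})$ and $\mathsf{R}1$. Since $D_r\subseteq F_{S_0}\subsetneq\ag(\min C)$, we have $|D_{r+1}|\geq r$.

For $\mathsf{R}2$, let $q$ enter round $r+1$. Line~14 ensures $q\in\dom\sigma_q\setminus\ag(c_q)$. Since $q$ did not decide, we have $q\notin\ag(\min C)$, and thus $\ag(\min C)\subseteq\ag(c_q)$. Let $p$ decide in round $r$. Then $p$ is an agent of every result face that $p$ sees. In Line~11, at least one of $p$ and $q$ sees the result of the other. In either case, some result is seen by both. So $p$ belongs to the set $\ag(u^+)$ computed by $q$, and $p\in\ag(c_q)$ because $p\neq q$.

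For $\mathsf{R}3$, decisions in round $r$ agree with $\out(t_{r+1})$ by $\mathsf{M}3$. Earlier decisions agree with it because $t_{r+1}>c_{S_0}=(t_r|F_{S_0})^{\sigma_{S_0}}$ and $D_r\subseteq F_{S_0}$.
\end{proof}

\begin{lemma}\label{lem:correct}
Construction~\ref{alg:main} is a $G$-protocol that solves the task, and each agent performs at most $n(n+1)/2$ consensus operations.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:round}, every round that is entered is coherent. By $\mathsf{R}2$, no agent of $D_r$ posts a core in round $r$. So at most $n-r+1$ agents do, and none reaches round $n+1$. In round $r$, an agent makes at most $n-r+1$ calls to $\conv$. This proves wait-freedom and the bound.

Suppose that all participants have decided, and let $r$ be the largest round with a decision. Round $r+1$ is coherent. By $\mathsf{R}3$, we have $\dom\upsilon\subseteq\ag(t_{r+1})$, and the decisions agree with $\out(t_{r+1})$. Hence $\tau_{r+1}=\upsilon$, the face $t_{r+1}$ is a world of $X_\upsilon$, and the decisions form an element of $\Delta(\upsilon)$.
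\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of the classification}\label{sec:complexity}
If $\rho(\Ag)=1$, then every complex is $G$-connected, and the restrictions of the legal outputs form a model. So every task is solvable. We next derive a finite criterion for $\rho(\Ag)\leq2$. The upper and lower bounds follow afterwards.

\subsection{Plans}
An \emph{entry} for $\sigma\in\CI$ is an assignment $x$ to a single agent outside $\dom\sigma$ such that $\sigma x:=\sigma\cup x$ belongs to $\CI$. A plan prescribes outputs for agents that arrive one after another.

\begin{definition}[Plan]
A \emph{$\sigma$-plan} $s$ consists of an output $\out(s)\in\Delta(\sigma)$ and, for each entry $x$, a $\sigma x$-plan $s/x$ with $\out(s)\subseteq\out(s/x)$.
\end{definition}

A plan lists at most $n!\,|\CI|$ outputs. By the definition of a task, every legal output is the output of some plan. We now express that the order of two arrivals can be exchanged by changing one group at a time, without touching earlier decisions.

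\begin{definition}[Good plan]
By downward induction on $|\dom\sigma|$, we define \emph{good} $\sigma$-plans and relations between them, for $F\subseteq\dom\sigma$.
\begin{enumerate}[label=$\mathsf{P}$\arabic*:,leftmargin=*]
\item A plan $s$ is good if every $s/x$ is good, and $s/x/y\approx_{\dom\sigma}s/y/x$ for all entries $x,y$ of distinct agents with $\sigma xy\in\CI$.
\item If $\dom\sigma\setminus F$ is a group and $s,t$ are good, then $s\frown_F t$ means that their outputs agree on $F$ and that $s/x\approx_F t/x$ for every entry $x$.
\item The relation $\approx_F$ is the transitive closure of the union of all relations $\frown_{F'}$ with $F'\supseteq F$ and $\dom\sigma\setminus F'$ a group.
\end{enumerate}
\end{definition}

The same induction shows that each $\approx_F$ is an equivalence relation on good $\sigma$-plans, and that it becomes finer as $F$ grows. Moreover, $s\approx_F t$ implies that the outputs agree on $F$ and that $s/x\approx_F t/x$ for every entry $x$.

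\begin{theorem}\label{thm:plans}
Suppose that $\rho(\Ag)\leq2$. A task is solved by a $G$-protocol if and only if it has a good $\emptyset$-plan.
\end{theorem}
\begin{proof}
From left to right, take a $G$-connected model. For each world $w$ of $X_\sigma$ and each entry $x$, choose a world $w_x\geq w^{\sigma x}$ of $X_{\sigma x}$. Define the $\sigma$-plan $s(w)$ by $\out(s(w))=\out(w)$ and $s(w)/x=s(w_x)$. We show by downward induction on $|\dom\sigma|$ that $s(w)$ is good and that
\begin{equation}\label{eq:plans}
w|F=w'|F\quad\text{implies}\quad s(w)\approx_F s(w').
\end{equation}
Both $(w_x)_y$ and $(w_y)_x$ restrict to $w^{\sigma xy}$ on $\dom\sigma$, which gives $\mathsf{P}1$. For~\eqref{eq:plans}, Lemma~\ref{lem:gallery} lets us assume that $\dom\sigma\setminus F$ is a group. For every entry $x$, we have $w_x|F=(w|F)^{\sigma x}=w'_x|F$. Hence $s(w)\frown_F s(w')$. The case $\sigma=\emptyset$ gives the required plan.

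From right to left, let $s_0$ be a good $\emptyset$-plan. For a good $\sigma$-plan $s$ and $\tau\supseteq\sigma$, let $s/\tau$ be obtained by entering the pairs of $\tau\setminus\sigma$ in some order. By $\mathsf{P}1$, exchanging two consecutive entries preserves the $\approx_{\dom\sigma}$-class of $s/\tau$. So that class does not depend on the order.

Write $[s]_F$ for the $\approx_F$-class of $s$, and define
\begin{gather*}
X_\sigma=\{(F,[s]_F)\mid F\subseteq\dom\sigma\text{ and }s\approx_\emptyset s_0/\sigma\},\\
(F,[s]_F)|F'=(F',[s]_{F'}),\qquad (F,[s]_F)^\tau=(F,[s/\tau]_F).
\end{gather*}
The face $(F,[s]_F)$ has agents $F$, and its output is the restriction of $\out(s)$ to $F$. The properties of $\approx$ noted above, together with independence of the order, show that all this is well defined and satisfies $\mathsf{X}1$--$\mathsf{X}3$ and $\mathsf{M}1$--$\mathsf{M}3$.

Since $\rho(\Ag)\leq2$, it remains to show that the link of $f=(F,[s]_F)$ is connected when $\dom\sigma\setminus F$ is not a group. Every face of the link lies below a world. Two worlds above $f$ are represented by plans joined by steps $\frown_{F'}$ with $F'\supseteq F$. Here $F'\neq F$, because $\dom\sigma\setminus F'$ is a group. Thus consecutive plans represent worlds that share a face strictly above $f$. The model is $G$-connected, and Theorem~\ref{thm:main} applies.
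\end{proof}

\begin{remark}
The definition does not require $\approx_{F\cup F'}$ to be the intersection of $\approx_F$ and $\approx_{F'}$. A difference between the two is synergistic knowledge in the sense of~\cite{CLS24}. This is why Theorem~\ref{thm:main} admits parallel faces.
\end{remark}

\subsection{Upper bounds}
\begin{lemma}\label{lem:pspace}
If $\rho(\Ag)\leq2$, then $\solv(G)$ is in PSPACE.
\end{lemma}
\begin{proof}
For fixed $n$, plans have polynomial size. Suppose that goodness and the relations $\approx_F$ can be decided in polynomial space for all inputs with more agents than $\sigma$. Then so can $\mathsf{P}1$ and $\mathsf{P}2$ for $\sigma$. The relation in $\mathsf{P}3$ is reachability in a graph whose vertices have polynomial size, so Savitch's algorithm decides it in polynomial space. The recursion has constant depth. Finally, enumerate the $\emptyset$-plans and apply Theorem~\ref{thm:plans}.
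\end{proof}

\begin{lemma}\label{lem:np}
If $\rho(\Ag)\leq2$ and $G$ is not split, then $\solv(G)$ is in NP.
\end{lemma}
\begin{proof}
We show that goodness of a given $\emptyset$-plan can be checked in polynomial time. Call $\sigma$ \emph{late} if $\Ag\setminus\dom\sigma$ is a group. Extensions of late inputs are late.

For late $\sigma$, we claim that all $\sigma$-plans are good, and that $s\approx_F t$ whenever $\Ag\setminus F$ is a group and the outputs agree on $F$. This follows by downward induction. The outputs of $s/x/y$ and $s/y/x$ agree on $\dom\sigma$, which gives $\mathsf{P}1$. The outputs of $s/x$ and $t/x$ agree on $F$, which gives $s\frown_F t$.

In particular, for late $\sigma$, plans with the same output are $\approx_{\dom\sigma}$-equivalent. So each $\approx_F$ is induced by a relation on $\Delta(\sigma)$. The subplans for different entries can be chosen independently. Therefore, when $\dom\sigma\setminus F'$ is a group, two outputs belong to $\frown_{F'}$-related plans exactly if they agree on $F'$ and have $\approx_{F'}$-related extensions in $\Delta(\sigma x)$ for every entry $x$. Starting from total inputs, we compute all these relations in polynomial time by graph search.

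If $\sigma$ is not late, then $\dom\sigma$ is a group, because $G$ is not split. In this case $\frown_F$ is defined for all $F$, is transitive, and contains $\frown_{F'}$ for $F'\supseteq F$. Hence $\approx_F$ equals $\frown_F$. We can thus evaluate $\mathsf{P}1$ and $\mathsf{P}2$ directly on the polynomially many pairs of subplans of the given plan.
\end{proof}

\subsection{Lower bounds}
In each of the three reductions, positive instances are solvable with registers alone. Theorem~\ref{thm:main} shows that the objects of $G$ do not help with negative instances.

\begin{lemma}\label{lem:nphard}
If $\rho(\Ag)\geq2$, then $\solv(G)$ is NP-hard.
\end{lemma}
\begin{proof}
We reduce from 3-colourability of a non-empty graph without isolated vertices. Fix distinct agents $a$ and $b$. For each edge $e$ and endpoint $z$ of $e$, there is a total input in which $a$ receives $e$ and all other agents receive $z$. Agent $a$ outputs a proper 3-colouring of $e$, and every other agent outputs a colour for $z$. All participants must give $z$ the same colour. This is a task of polynomial size. A proper colouring of the graph solves it without communication.

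Conversely, take a $G$-connected model. For each input $x$ of a single agent, choose a vertex $v_x\in X_x$. Colour $z$ with the output of $v_{\{b\mapsto z\}}$. For the total input $\sigma$ given by $e$ and $z$, the complex $X_\sigma$ is connected, and the vertices of each world agree on the colour of $z$. So all vertices of $X_\sigma$ agree on it, including the images of $v_{\{a\mapsto e\}}$ and $v_{\{b\mapsto z\}}$. Our colouring therefore coincides on $e$ with the output of $v_{\{a\mapsto e\}}$, and it is proper.
\end{proof}

The next reduction asks for a walk that lifts to several graphs at once. This is a form of the intersection problem for inverse automata, studied by Birget et al.~\cite{BMMW00}. We derive the version we need from the following result of Gopalan et al.~\cite{GKMP09}. Given a 3-CNF formula and two satisfying valuations, it is PSPACE-complete to decide whether one can be turned into the other by flipping one variable at a time while keeping the formula true.

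\begin{lemma}\label{lem:lifting}
The following problem is PSPACE-hard. We are given a simple graph $H$ with distinct non-isolated vertices $h_0,h_1$, and homomorphisms $\pi_j:H_j\to H$ of simple graphs, for $1\leq j\leq m$, that are surjective on edges and injective on every closed neighbourhood. Is there a walk from $h_0$ to $h_1$ that is the image of a walk in $H_j$ for every $j$?
\end{lemma}
\begin{proof}
Take a formula with satisfying valuations $\mu_0,\mu_1$. Remove tautological clauses, propagate unit clauses, and discard unused variables. We may then assume that there is a clause, that every clause has at least two variables, and that every variable occurs.

The graph $H$ has a vertex $h$, two leaves $h_0,h_1$ attached to $h$, and a triangle $h,z',z''$ for each variable $z$. A \emph{state} of the $j$-th clause is a satisfying valuation of its variables. For a state $\kappa$, let $\kappa z$ result from flipping $z$, with $\kappa z=\kappa$ if $z$ is not in the clause. The graph $H_j$ has a vertex $(h,\kappa)$ for each state. Whenever $\kappa$ and $\kappa z$ are states, it has the edges of the walk
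\[
(h,\kappa),\ (z',\kappa),\ (z'',\kappa),\ (h,\kappa z).
\]
For $i=0,1$, attach a leaf $(h_i,\kappa_i)$ to $(h,\kappa_i)$, where $\kappa_i$ is the restriction of $\mu_i$. Let $\pi_j$ be the first projection. It is injective on closed neighbourhoods because flipping is an involution. It is surjective on edges because each variable can be flipped in some state.

Walks that lift to all $H_j$ are the images of walks in the fibre product of the $H_j$ over $H$. The vertices of this product over $h$ are the tuples of states. They are joined by a walk of length three for each flip that all clauses allow. Apart from these walks, the product has just two leaves, over $h_0$ and $h_1$, attached to the tuples of $\mu_0$ and $\mu_1$. Starting from the tuple of a satisfying valuation, the allowed flips are exactly those that keep the formula true. So the two leaves are connected if and only if $\mu_0$ can be turned into $\mu_1$.
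\end{proof}

\begin{lemma}\label{lem:pspacehard}
If $G$ is split, then $\solv(G)$ is PSPACE-hard.
\end{lemma}
\begin{proof}
Partition $\Ag$ into non-groups $Q$ and $Q'$, and fix distinct $a,b\in Q$. Take an instance of Lemma~\ref{lem:lifting}. For each $j$, the total input $\sigma_j$ gives $0$ to the agents of $Q$ and $j$ to those of $Q'$. An output is legal for $\sigma$ if there are $j$ with $\sigma\subseteq\sigma_j$ and an edge $d$ of $H_j$ such that the participants in $Q'$ output endpoints of $d$ and those in $Q$ output endpoints of $\pi_j(d)$. In addition, $a$ must output $h_0$ when it participates alone, and $b$ must output $h_1$ when it participates alone. Surjectivity on edges ensures that legal outputs extend, so this is a task.

Suppose that a walk of length $\ell$ from $h_0$ to $h_1$ lifts to all $H_j$, and fix the lifts. Apply Lemma~\ref{lem:colourless} to the map from an edge onto the path $0,1,\dots,\ell$. Let $b$ start at the endpoint mapped to $\ell$ and the other agents at the endpoint mapped to $0$. The agents obtain positions that differ by at most one, and an agent running alone stays at its end of the path. Agents of $Q$ output the vertex at their position in the walk. Agents of $Q'$ with input $j$ output the vertex at their position in the $j$-th lift. This solves the task.

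Conversely, take a $G$-connected model, and let $\sigma$ be the input with domain $Q$. Since $Q$ is not a group, $X_\sigma$ is connected. It contains images of solo vertices of $a$ and $b$. So it has vertices $v_0,\dots,v_\ell$, any two consecutive ones in a common world, such that $v_0$ has output $h_0$ and $v_\ell$ has output $h_1$. After consecutive repetitions are deleted, their outputs form a walk in $H$. We show that it lifts to each $H_j$.

For a world $w$ of $X_{\sigma_j}$, choose an edge $d$ witnessing that $\out(w)$ is legal. For $q\in Q$, let $\lambda(w,q)$ be the endpoint of $d$ over $\out(w)(q)$. For any $p\in Q'$, it is the unique vertex over $\out(w)(q)$ in the closed neighbourhood of $\out(w)(p)$. So $\lambda(w,q)$ is determined by the outputs of $q$ and of any one agent in $Q'$.

If two worlds share their vertex of agent $q$, apply Lemma~\ref{lem:gallery} with $F=\{q\}$. Each $F_i$ contains $q$. It also meets $Q'$, because $\Ag\setminus F_i$ is a group and $Q'$ is not. Hence $\lambda(w,q)$ depends only on the vertex $v=w|\{q\}$, and we write $\lambda(v)$. Consecutive terms of $\lambda(v_0^{\sigma_j}),\dots,\lambda(v_\ell^{\sigma_j})$ lie on a common edge of $H_j$. They are equal exactly if their projections are equal. Deleting repetitions gives the required lift.
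\end{proof}

\begin{lemma}\label{lem:undecidable}
If $\rho(\Ag)\geq3$, then $\solv(G)$ is undecidable.
\end{lemma}
\begin{proof}
We use loop agreement~\cite{HR97}. By the unsolvability of the word problem for groups, it is undecidable whether a given edge loop in a finite simplicial complex $K$ is null-homotopic. After attaching a mapping cylinder, we may assume that the loop is simple. Divide it at three vertices $z_0,z_1,z_2$ into three paths. Put $K_{\{i\}}=\{z_i\}$, let $K_{\{i,j\}}$ be the path between $z_i$ and $z_j$, and put $K_{\{0,1,2\}}=K$. In our task, agents have arbitrary inputs in $\{0,1,2\}$. If $U$ is the set of input values of the participants, their outputs must form a simplex of $K_U$. If the loop is null-homotopic, Lemma~\ref{lem:colourless} solves the task with registers.

Conversely, take a strict $G$-connected model. For $B\subseteq\Ag$ and non-empty sets $U_p\subseteq\{0,1,2\}$, where $p\in B$, consider
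\[
\bigcup\{X_\sigma\mid\dom\sigma=B\text{ and }\sigma(p)\in U_p\text{ for all }p\in B\}.
\]
We claim that this complex is $(\rho(B)-2)$-connected, by induction on $\sum_p|U_p|$. If all $U_p$ are singletons, this is the condition on the link of the empty face. Otherwise, divide some $U_p$ into two non-empty parts. This writes the complex as a union of two $(\rho(B)-2)$-connected complexes. By strictness, their intersection is the corresponding complex for $B\setminus\{p\}$, which is $(\rho(B)-3)$-connected. Lemma~\ref{lem:nerve} proves the claim.

Write $X(U)$ for the complex with $B=\Ag$ and all $U_p=U$. By the claim, it is simply connected. Choose a vertex $y_i$ in $X(\{i\})$ for each $i$, and join $y_i$ to $y_j$ in $X(\{i,j\})$. The resulting loop is null-homotopic in $X(\{0,1,2\})$. The outputs define a simplicial map that sends each $X(U)$ into $K_U$. Since the paths $K_{\{i,j\}}$ are contractible, the image of our loop is homotopic to the given one. So the given loop is null-homotopic.
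\end{proof}

Lemmas~\ref{lem:np} and~\ref{lem:nphard} prove the second item of Theorem~\ref{thm:class}. Lemmas~\ref{lem:pspace} and~\ref{lem:pspacehard} prove the third, and Lemma~\ref{lem:undecidable} proves the fourth.

\section{Conclusion}\label{sec:conclusion}
When an agent pattern describes access to consensus objects, its power to solve finite tasks wait-free is given by a connectivity condition on links. After some agents have fixed their outputs, the options of the others must be connected to a degree set by their cover number. Models with parallel faces and strict simplicial models certify the same tasks, and every model satisfying the condition yields a protocol with at most $n(n+1)/2$ consensus operations per agent.

For a fixed pattern, solvability is decidable exactly when at most two groups cover the agents. If two groups are needed, the problem is PSPACE-complete when there are two disjoint sets of agents that are each unable to solve consensus, and NP-complete otherwise.

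\section{Future Work}\label{sec:future}
Our results concern consensus objects, and we make no claim about arbitrary objects with a given consensus number. A natural next case gives each group its own set agreement objects. One would expect a weighted cover number to replace $\rho$, but Lemma~\ref{lem:intersect} uses determinism and would need a new proof. The shared coins considered in~\cite{CLS24} raise the corresponding question for randomised protocols.

On the logical side, Lemma~\ref{lem:gallery} translates connectedness of links into a relation between synergistic and common knowledge. It would be useful to axiomatise the $G$-connected complexes in a language with both modalities. One could then ask whether, for $\rho(\Ag)\leq2$, every unsolvable task has a refutation in that system.

\end{document}
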